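# Exact minimax risk of conditional quantile estimation under the LTRC model, and when truncation helps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a lifetime with a covariate in a semi-metric space, observed under left truncation and right censoring (LTRC). The truncation and censoring times are independent of the lifetime and the covariate, and subjects can be at risk from the origin onwards. For a Hölder continuous conditional quantile at a non-atomic point, we find the exact local asymptotic minimax probability of a one-sided error, for any small ball function. It is governed by a variance given by a one-dimensional variational formula. A kernel estimator that gives weight to the censored observations attains it, in general in the limit of its time horizon.

Two consequences follow. First, suppose that censoring is exponential with mean $\eta\to0$ and that the observed entry times have a fixed law with positive continuous density near the quantile. Then this variance grows like $\eta^{-1/2}$, while those of the weighted and product-limit methods grow at least like $\eta^{-1}$. Second, for independent truncation and censoring and equal numbers of observed subjects, we characterize when truncation lowers the variance. At a point where the conditional law equals the marginal law, no LTRC scheme beats complete data for quantile orders $p\le1/2$. For $p\ge4/5$, every continuous censoring law that leaves the quantile observable admits a truncation law that beats complete data. Both thresholds are sharp, and at such a point we find the best truncation law under Koziol–Green censoring.

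**Key Words:** Conditional quantile, Efficiency bound, Functional variable, LTRC model, Minimax risk, Optimal design.

**Mathematical Subject Classification:** 62G08, 62G20, 62N02, 62K05.

## 1. Introduction

Let $Y$ be a lifetime and $X$ a covariate in a semi-metric space $(\Im,d)$. For $p\in(0,1)$, the conditional quantile is
$$Q_p(x)=\inf\{y:F(y|x)\ge p\},\qquad F(y|x)=\mathbb P(Y\le y\,|\,X=x).$$

Kernel estimators of $Q_p(x)$ were studied by Ferraty et al. (2006) for complete data, by Horrigue and Ould Saïd (2011) under right censoring, and by Helal and Ould Saïd (2016) under left truncation. Chemerik and Guessoum (2025) treated the two mechanisms together, by weighting the uncensored observations. For real covariates, the usual alternative is the conditional product-limit estimator (Iglesias-Pérez and González-Manteiga, 1999; Iglesias-Pérez, 2003). Optimal rates for complete functional data are given by Mas (2012), Chagny and Roche (2014) and Meister (2016).

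The rates stated for the four sampling models coincide, so they do not measure what truncation and censoring cost. Two observations of Chemerik and Guessoum (2025) lead to this question. Their Remark 3.1 points out that competing estimators treat the covariates of censored subjects differently. Their simulations also suggest that the two mechanisms can offset each other. In five of the six configurations of their Table 1 with 50% censoring and $n\ge100$, the error is smaller under 60% truncation than under 20%.

We determine the cost exactly. We assume that truncation and censoring are independent of $(X,Y)$, as formula (6) of that paper requires, and that the probability of being under observation stays positive from the origin to beyond the quantile.

- Theorem 4.1 gives the local minimax risk over all estimators, and an estimator that attains it up to the choice of a time horizon.
- Theorem 4.2 shows that, with dispersed entry times, heavy exponential censoring costs only the square root of what it costs the existing methods.
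- Theorems 4.3 and 4.4, for independent truncation and censoring times, decide when truncation improves accuracy at a fixed observed sample size, and by how much.

The gain has a simple source. The covariates of the subjects who enter at time $t$ are a sample from the law of $X$ given $Y>t$. They therefore carry information on $\mathbb P(Y>t|X=x)/\mathbb P(Y>t)$ without any follow-up. The denominator is estimated from the whole sample, much faster than any local quantity.

Several ideas come from earlier work.

- For a known truncation law and no covariate, Vardi (1989) and Asgharian and Wolfson (2005) studied the nonparametric maximum likelihood estimator. Our equation (5) is an information equation of the kind that arises there.
- Wu et al. (2018) exploit covariate-independent entry in the Cox model. Adding a mean-zero term to a weighted estimating function goes back to Robins and Rotnitzky (1992).
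- The risk criterion is that of Huber (1968). The kernel, and the exactness of two-point bounds for one-sided errors, follow Sacks and Ylvisaker (1978), Donoho (1994) and Armstrong and Kolesár (2018).
- Our design arguments use the equivalence principle of Kiefer and Wolfowitz (1960). Hartman (2025) optimizes the mixture of prevalent and incident patients for standard survival analyses. Csörgő and Faraway (1998) found that censored data can beat complete data when the estimator exploits a Koziol–Green relation, which ours does not.

Section 2 describes the model and Section 3 the estimator. Section 4 contains the assumptions and results, and Section 5 a numerical illustration. The proofs are in Section 6, with three lemmas deferred to the appendix.

## 2. LTRC model and auxiliary estimators

Let $Y>0$ have continuous distribution function (d.f.) $F=1-S$. The truncation time $T\ge0$ and the censoring time $C\le\infty$ form a pair independent of $(X,Y)$. Put $Z=Y\wedge C$ and $\delta=\mathbf 1_{\{Y\le C\}}$. A subject is observed only when $T<Z$, an event of probability $\theta>0$. The data are $n$ independent observed copies of $(X,T,Z,\delta)$, with law $\mathbf P$ and expectation $\mathbf E$.

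Define the finite measure
$$\pi(ds,dc)=\theta^{-1}\mathbb P(T\in ds,\,C\in dc,\,T<C).$$
Let $\pi_T,\pi_C$ be its marginals, and set $w(t)=\pi\{(s,c):s<t\le c\}$. For bounded $K$ and $\psi$,
$$\mathbf E[K(X)\psi(T,Z,\delta)]=\int K(x')\,m_{x'}(\psi)\,d\mathbb P^X(x'),\tag{1}$$
where
$$m_{x'}(\psi)=\int\Big\{\int_s^c\psi(s,y,1)\,dF(y|x')+\psi(s,c,0)\big(1-F(c|x')\big)\Big\}\pi(ds,dc).$$

When $T$ and $C$ are independent, with d.f.'s $L$ and $G=1-\overline G$ and $G$ continuous, we have $w(t)=L(t-)\overline G(t)/\theta$.

From a subsample of size $n'$, compute the risk set size $R(t)=\#\{i:T_i<t\le Z_i\}$ and the product-limit estimator of Tsai et al. (1987),
$$\widehat S(t)=\prod_{Z_i\le t,\ \delta_i=1}\big(1-1/R(Z_i)\big).$$
Writing $\epsilon_s$ for the unit mass at $s$, we estimate $w$ and $\pi_C$ by
$$\widehat w(t)=\frac{R(t)}{n'\widehat S(t-)},\qquad \widehat\pi_C=\frac1{n'}\sum_i\frac{1-\delta_i}{\widehat S(Z_i)}\,\epsilon_{Z_i}.$$

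## 3. Conditional quantile estimation

Fix $x\in\Im$. Let $F_0=1-S_0$ be the reference conditional d.f. at $x$. Put $\Lambda_0=-\log S_0$, let $q$ be the $p$-quantile of $F_0$, and set $g(y)=\mathbf 1_{\{y\le q\}}-p$.

Choose a horizon $b>q$. Write $Z^b=Z\wedge b$ and $\delta^b=\max(\delta,\mathbf 1_{\{Z\ge b\}})$, and let $F_0^b$ be the law of $Y\wedge b$ when $Y\sim F_0$. For a bounded function $u$ on $[0,b)$ and $t<b$, define $U(y)=\int_{[0,y)}u\,d\pi_C$ and
$$\psi_{t,u}=\mathbf 1_{\{T<b\}}\Big\{\delta^b\,\frac{\mathbf 1_{\{Z^b\le t\}}-p-U(Z^b)}{w(Z^b)}+(1-\delta^b)\,u(Z)\Big\}.\tag{2}$$

By Fubini's theorem, the terms in $U$ and $u$ cancel in $m_{x'}$. Hence, for every $u$ and every continuous conditional law,
$$m_{x'}(\psi_{t,u})=F(t|x')-p.\tag{3}$$

At $F_0$ and $t=q$, the second moment is
$$V(u)=\int\frac{(g-U)^2}{w}\,dF_0^b+\int_{[0,b)}u^2S_0\,d\pi_C .\tag{4}$$
Its minimizer $u^*$ satisfies (Lemma 8.2)
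$$u^*(c)=\frac1{S_0(c)}\int_{(c,b]}a^*\,dF_0^b,\qquad a^*=\frac{g-U^*}{w}.\tag{5}$$

We use the kernel
$$K_n(x')=\big(r_n-M\,d(x,x')^\beta\big)_+,$$
whose constants are specified in Section 4. Split the sample into two halves, and do the following on each half.

1. Compute $\widehat w$ and $\widehat\pi_C$.
2. Let $\widehat F_0^b$ be the probability measure with masses proportional to $K_n(X_i)\mathbf 1_{\{T_i<b\}}\delta_i^b/\widehat w(Z_i^b)$ at the points $Z_i^b$. Let $\widehat q$ be its $p$-quantile.
3. Minimize the plug-in version $\widehat V$ of (4), which is a ridge regression. Extend the minimizer $\widehat u$ to $[0,b)$ by the plug-in version of (5).

Let $\widehat\psi_{t,i}$ be (2) evaluated at observation $i$, with $\widehat u,\widehat w,\widehat\pi_C$ taken from the other half. Our estimator is
$$Q_{p,n}(x)=\inf\{t<b:\Psi_n(t)\ge0\},\qquad\Psi_n(t)=\sum_{i=1}^nK_n(X_i)\widehat\psi_{t,i}.\tag{6}$$
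We set it equal to $b$ if the set is empty or if any quantity above is undefined. The function $\Psi_n$ is nondecreasing and right-continuous. The estimator does not use the law of $(T,C)$.

**Remark 3.1.** Apart from the horizon, the smoothing in $y$ and the sample splitting, $u\equiv0$ gives the method of Chemerik and Guessoum (2025). Without truncation, $u\equiv-p$ gives that of Horrigue and Ould Saïd (2011). Equation (5) identifies the best weight for a censored subject.

## 4. Assumptions and main results

Fix a reference covariate law $\mu$, reference d.f.'s $F$ and $F_0$, and the law of $(T,C)$. From now on, $\pi$ and $w$ are computed with this $F$.

**A1.** Every ball centered at $x$ has positive $\mu$-measure, and $\mu\{x':d(x,x')=0\}=0$.

**A2.** $F$ and $F_0$ are continuous and vanish at $0$, and $S>0$ wherever $S_0>0$. On a compact neighborhood $N$ of $q$, $F_0$ has a continuous positive density $f_0$.

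**A3.** With $b^*=\sup\{t:w(t)S_0(t)>0\}$, we have $q<b^*$, and $\inf_{0<t\le b}w(t)>0$ for every $b<b^*$.

Fix $M,\beta,\zeta>0$ and define $r_n$ by
$$n\int K_n^2\,d\mu=\zeta^2.\tag{7}$$
Let $B_n=\{K_n>0\}$ and $\phi_n=\mu(B_n)$. By A1, $r_n$ is well defined, $r_n\to0$ and $\phi_n\to0$.

Take any $e_n\to0$ with $(r_n+\phi_n)/e_n\to0$. Let $\mathcal P_n$ be the set of laws of $(X,Y)$ with continuous conditional d.f.'s that satisfy the following conditions.

- The law of $X$ has a $\mu$-density in $[1-e_n,1+e_n]$, and the d.f. of $Y$ is uniformly within $e_n$ of $F$.
- For $x'\in B_n$, $F(\cdot|x')$ is uniformly within $e_n$ of $F_0$, and has on $N$ a density uniformly within $e_n$ of $f_0$.
- For $x'\in B_n$, $|Q_p(x')-Q_p(x)|\le M\,d(x,x')^\beta$.

The risk of an estimator $\widetilde Q$ is
$$\mathcal R_n(\widetilde Q)=\sup_{\mathcal P_n}\ \max\Big\{\mathbf P\big(\widetilde Q-Q_p(x)\ge r_n\big),\ \mathbf P\big(\widetilde Q-Q_p(x)\le-r_n\big)\Big\}.$$

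### Comments on the assumptions

A1 places no restriction on the decay of the small ball probabilities. For independent $T$ and $C$ with $G$ continuous, A3 holds when $L(0)>0$ and $G(q)<1$. This covers the support condition of Chemerik and Guessoum (2025), once the origin is moved to the left endpoint of $Z$ and earlier entries are recorded as $0$. Only the quantile, and not the whole conditional law, has to be Hölder continuous.

Call $u$ *admissible* if
$$u(t)=u(0)-\int_0^tv\,d\Lambda_0,$$
where $v$ is bounded and vanishes outside some $[0,c]$ with $S_0(c)>0$. Put $\Delta(u)=u(0)-u(q)$ and $d\nu=S_0\,d\pi_T$. Define
$$\mathcal E(u)=\int u^2\,d\nu+\int v^2w\,dF_0,\qquad \mathcal J=\inf_{\Delta(u)=1}\mathcal E(u),\qquad\sigma^2=\frac{(1-p)^2}{f_0(q)^2\,\mathcal J}.\tag{8}$$
The first term of $\mathcal E$ is the information in the entries, and the second is the information in the follow-up. Define $\mathcal E_b,\mathcal J_b,\sigma_b$ in the same way, with both integrals restricted to $[0,b)$. Let $\Phi$ be the standard normal d.f.

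**Theorem 4.1.** *Under A1–A3,*
$$\lim_{n\to\infty}\ \inf_{\widetilde Q}\mathcal R_n(\widetilde Q)=\Phi(-\zeta/\sigma),$$
*where the infimum is over all estimators, including those that know the law of $(T,C)$. For each $b\in(q,b^*)$, the estimator (6) satisfies*
$$\limsup_{n\to\infty}\mathcal R_n(Q_{p,n}(x))\le\Phi(-\zeta/\sigma_b).$$
*Moreover $\sigma_b\downarrow\sigma$ as $b\uparrow b^*$, and $\sigma_b=\sigma$ if $T<b$ almost surely.*

**Remark 4.1.** By (7), the sample size needed for a given radius and error probability is proportional to $\sigma^2$, whatever the small ball function. If the ball of radius $h$ has mass $\sim ch^k$, then
$$r_n\sim\Big\{\frac{(k+\beta)(k+2\beta)M^{k/\beta}\zeta^2}{2\beta^2cn}\Big\}^{\beta/(2\beta+k)}.$$
For exponentially small ball probabilities, $r_n$ is logarithmic in $n$, and a constant factor in $n$ affects it only at lower order.

The variance constants associated with the weighted and conditional product-limit methods are
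$$\sigma_W^2=\frac1{f_0(q)^2}\int\frac{g^2}w\,dF_0,\qquad\sigma_{PL}^2=\frac{(1-p)^2}{f_0(q)^2}\int_0^q\frac{d\Lambda_0}{wS_0}.$$

**Proposition 4.1.** *Under A2 and A3, $\sigma^2\le\min(\sigma_W^2,\sigma_{PL}^2)$. Moreover $\sigma^2<\sigma_{PL}^2$ if and only if $\nu\{t:F_0(t)>0\}>0$, that is, if and only if there is delayed entry.*

In the remaining results, A2 holds, $T$ and $C$ are independent, and $G$ is continuous with $G(0)=0$ and $G(q)<1$. The observed entry times then have law $\xi(ds)=S(s)\overline G(s)L(ds)/\theta$. These results concern the constant $\sigma^2$, so $n\to\infty$ is taken first.

**Theorem 4.2.** *Let $C$ be exponential with mean $\eta$. Keep $\xi$ fixed, with compact support in $\{S>0\}$, an atom at $0$, and a continuous positive density $\xi'$ near $q$. As $\eta\to0$,*
$$\sigma^2\sim\frac{S(q)\sqrt{1-p}}{2\,\xi'(q)f_0(q)^{3/2}}\ \eta^{-1/2},\qquad\text{whereas}\qquad\liminf\ \eta\min(\sigma_W^2,\sigma_{PL}^2)>0.$$

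Since the exponential law is memoryless, this also describes a prevalent cohort followed for an exponential time of mean $\eta$ after entry.

We now fix $G$ and vary the truncation law, keeping the number $n$ of observed subjects fixed. Let $\sigma_*^2$ be the infimum of $\sigma^2$ over all $L$ with $L(0)>0$. Let $\sigma_c^2=p(1-p)/f_0(q)^2$ be the value for complete data. Put
$$A(s)=\int_0^{s\wedge q}\frac{d\Lambda_0}{\overline GS_0}.$$

**Theorem 4.3.**

*(i) Some truncation law gives a smaller $\sigma^2$ than no truncation if and only if, for some $s$ with $S(s)\overline G(s)>0$,*
$$S_0(s)A(s)^2+\frac{A(q)-A(s)}{\overline G(s)}>S(s)A(q).\tag{9}$$

*(ii) For every such $G$,*
$$\frac{\sigma_*^2}{\sigma_c^2}<\frac{\big(\sqrt{1-p}+\sqrt{S(q)}\big)^2}{p}.$$

*(iii) Suppose $F_0=F$. If $p\le1/2$, then $\sigma_*^2\ge\sigma_c^2$. If $p>1/2$, then*
$$4p(1-p)\le\frac{\sigma_*^2}{\sigma_c^2}<\frac{4(1-p)}p .\tag{10}$$
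*The lower bound is attained without censoring. The upper bound is approached when $\overline G=S^\gamma$ and $\gamma\to\infty$.*

Thus, when $F_0=F$, some LTRC scheme beats complete data exactly when $p>1/2$. Every such censoring law admits a truncation law that beats complete data exactly when $p\ge4/5$.

**Theorem 4.4.** *Suppose $F_0=F$ and $\overline G=S^\gamma$ with $\gamma>0$, and put $\kappa=1+\gamma$. No truncation is optimal if and only if $(1-p)^\kappa\ge1/2$.*

*Otherwise, let*
$$H(z)=\sqrt{\kappa-\gamma z^2},\qquad D(z)=H(z)-z,\qquad\varphi(z)=\sqrt\gamma\,\arcsin\big(z\sqrt{\gamma/\kappa}\big).$$
*For $z_0\in[0,1)$, set $H_1=\max\{D(z_0),1\}$ and $z_1=-\sqrt{(\kappa-H_1^2)/\gamma}$. There is a unique $z_0$ such that*
$$-\kappa\log(1-p)=\log\frac{2H_1}{D(z_0)}+\varphi(z_0)-\varphi(z_1),\tag{11}$$
*and for this $z_0$,*
$$\frac{\sigma_*^2}{\sigma_c^2}=\frac{1-p}p\Big(z_0+\frac{H_1-\gamma z_1}\kappa\Big)^2 .$$
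*The infimum is attained by the entry law (18) below.*

## 5. Numerical illustration

Take $F_0=F$ and $\overline G=S$. Half of the observed subjects are then censored, whatever the truncation law. Table 1 evaluates the formulas above; no simulation is involved.

**Table 1.** Sample size required, relative to complete data.

| $p$ | No truncation | Best truncation | $z_0$ |
|---|---|---|---|
| 0.25 | 1.17 | 1.17 | – |
| 0.50 | 1.50 | 1.37 | 0.197 |
| 0.75 | 2.50 | 1.00 | 0.735 |
| 0.90 | 5.50 | 0.42 | 0.953 |

At the third quartile, the best truncation essentially cancels the cost of 50% censoring. At the last decile, the truncated and censored sample is worth more than twice a complete sample of the same size.

## 6. Proofs of the main results

We use repeatedly that, by (7) and the Cauchy–Schwarz inequality,
$$\sqrt n\int K_n\,d\mu\le\zeta\sqrt{\phi_n}\to0 .\tag{12}$$

**Proof of Theorem 4.1.**

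*Lower bound.* Fix an admissible $u$ with $\Delta(u)=1$, and put $a=u+v$. Let $P^0$ be the law under which $X\sim\mu$, and $Y$ has conditional d.f. $F_0$ on $B_n$ and $F$ elsewhere.

For $t=q\pm K_n(x')$, define
$$\rho^\pm(x')=-\frac{F_0(t)-p}{\int(\mathbf 1_{\{y\le t\}}-p)\,a(y)\,dF_0(y)}.$$
By Lemma 8.1, the denominator tends to $1-p$. Hence $\rho^\pm=\mp\lambda K_n(1+o(1))$ uniformly, where $\lambda=f_0(q)/(1-p)$.

Let $P^\pm$ have $P^0$-density proportional to $1+\rho^\pm(x')a(y)$. By construction, its conditional quantile on $B_n$ is exactly $q\pm K_n(x')$, so the Hölder condition holds. The other quantities in the definition of $\mathcal P_n$ differ from their reference values by $O(r_n+\phi_n)$. Thus $P^\pm\in\mathcal P_n$ for large $n$.

Put $\chi=\delta a(Z)+(1-\delta)u(Z)$. By Lemma 8.1, $u(c)$ is the $F_0$-mean of $a(Y)$ given $Y>c$. The likelihood ratio of one observation is therefore
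$$\frac{d\mathbf P^\pm}{d\mathbf P^0}=\frac{1+\rho^\pm(X)\chi}{1+\mathbf E^0[\rho^\pm(X)\chi]}.$$

The probability of being observed under $P^0$ tends to $\theta$. So (1), (7) and (19) give $n\mathbf E^0[K_n^2\chi^2]\to\zeta^2\mathcal E(u)$. Also $n(\mathbf E^0[\rho^\pm\chi])^2\to0$ by (12), and $|\rho^\pm\chi|=O(r_n)$. A second-order expansion shows that the log-likelihood ratio of the sample is
$$\mp\lambda W_n-\tfrac12\lambda^2\zeta^2\mathcal E(u)+o_{\mathbf P^0}(1),\qquad W_n=\sum_i\big(K_n(X_i)\chi_i-\mathbf E^0[K_n\chi]\big).$$
By Lindeberg's theorem, $W_n$ is asymptotically $\mathcal N(0,\zeta^2\mathcal E(u))$.

By Le Cam's third lemma and the Neyman–Pearson lemma, the smallest sum of the two error probabilities of a test between $P^+$ and $P^-$ tends to $2\Phi(-\lambda\zeta\sqrt{\mathcal E(u)})$. Since $Q_p(x)=q\pm r_n$ under $P^\pm$, every estimator satisfies
$$2\mathcal R_n(\widetilde Q)\ge\mathbf P^+(\widetilde Q\le q)+\mathbf P^-(\widetilde Q\ge q).$$
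Hence $\liminf\inf_{\widetilde Q}\mathcal R_n\ge\Phi(-\lambda\zeta\sqrt{\mathcal E(u)})$. Letting $\mathcal E(u)\downarrow\mathcal J$ gives $\Phi(-\zeta/\sigma)$.

*Upper bound.* It suffices to argue along an arbitrary sequence $P_n\in\mathcal P_n$. Under $P_n$, the measure $\pi$ is replaced by $\pi_n=c_n\pi$ with $c_n\to1$. Let $\psi^n_{t,u}$ be (2) built from $\pi_n$, so that (3) holds exactly. Let $t_n$ be either of $Q_p(x)\pm r_n$; then $t_n\to q$.

We first show that
$$\Psi_n(t_n)=\Psi_n^*+o_{\mathbf P}(1),\qquad\Psi_n^*=\sum_iK_n(X_i)\,\psi^n_{t_n,u^*}(T_i,Z_i,\delta_i).\tag{13}$$
Consider the sum over one half of the sample, with $\widehat u$ computed from the other half. By Lemma 8.3 and (21), $\widehat\psi_{t,i}$ differs from $\psi^n_{t,\widehat u}(T_i,Z_i,\delta_i)$ by $O_{\mathbf P}(n^{-1/2})$, uniformly in $i$ and $t$. By (12), this contributes $o_{\mathbf P}(1)$ to the sum.

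Conditionally on the other half, the variables $K_n(X_i)(\psi^n_{t_n,\widehat u}-\psi^n_{t_n,u^*})$ are independent, and they are centered by (3). By (1), (7), (21) and (20), their sum has conditional variance at most a constant times
$$\sup_{x'\in B_n}m_{x'}\big((\psi^n_{t_n,\widehat u}-\psi^n_{t_n,u^*})^2\big)=V(\widehat u)-V(u^*)+o_{\mathbf P}(1).$$
This tends to zero in probability by Lemma 8.3, which proves (13).

The summands of $\Psi_n^*$ are $O(r_n)$. By (1), (12) and (21), the variance of $\Psi_n^*$ tends to $\zeta^2V(u^*)$. By Lemma 8.2, this limit equals $\zeta^2f_0(q)^2\sigma_b^2$. So $\Psi_n^*-\mathbf E\Psi_n^*$ is asymptotically normal with this variance.

Take $t_n=Q_p(x)+r_n$. On $B_n$, the Hölder condition gives $t_n-Q_p(x')\ge K_n(x')$. Both $t_n$ and $Q_p(x')$ tend to $q$, uniformly on $B_n$. Hence
$$\mathbf E\Psi_n^*=n\int K_n(x')\{F(t_n|x')-p\}\,d\mathbb P^X(x')\ge\zeta^2f_0(q)(1-o(1)).$$
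Almost surely, $\Psi_n$ has no jump at $t_n$. So when the estimates are defined, $Q_{p,n}(x)\ge t_n$ implies $\Psi_n(t_n)\le0$. The upper limit of the probability of this event is at most $\Phi(-\zeta/\sigma_b)$.

For $t_n=Q_p(x)-r_n$, the same argument gives $\mathbf E\Psi_n^*\le-\zeta^2f_0(q)(1-o(1))$, and $Q_{p,n}(x)\le t_n$ implies $\Psi_n(t_n)\ge0$. This proves the bound for (6). The assertions on $\sigma_b$ follow from Lemma 8.2, and letting $b\uparrow b^*$ completes the proof. ∎

**Proof of Proposition 4.1.** By Lemma 8.1 and the Cauchy–Schwarz inequality,
$$(1-p)^2\Delta(u)^2=\Big(\int ga\,dF_0\Big)^2\le\mathcal E(u)\int\frac{g^2}w\,dF_0 .$$
So $\sigma^2\le\sigma_W^2$.

Put $A_w=\int_0^qd\Lambda_0/(wS_0)$. If $\Delta(u)=1$, then $\int_0^qv^2w\,dF_0\ge1/A_w$, with equality only for $v=1/(A_wwS_0)$ on $(0,q]$. So $\sigma^2\le\sigma_{PL}^2$.

Without delayed entry, take this $v$ on $(0,q]$, $v=0$ afterwards, and $u(0)=0$. Then $\mathcal E(u)=1/A_w$, and equality holds.

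With delayed entry, choose $b\in(q,b^*)$ with $\nu([0,b)\cap\{F_0>0\})>0$. By Lemma 8.2, $\mathcal J_b$ is attained. If it equalled $1/A_w$, the minimizer would have the $v$ just described and would vanish $\nu$-almost everywhere on $[0,b)$. Since A3 gives $\nu\{0\}>0$, we would have $u(0)=0$. But then $u<0$ on $[0,b)\cap\{F_0>0\}$, a contradiction. ∎

**Proof of Theorem 4.2.** Here $d\nu=(S_0/S)\,d\xi$ does not depend on $\eta$. Uniformly near $q$,
$$w(t)=\int_{[0,t)}e^{-(t-s)/\eta}\frac{\xi(ds)}{S(s)}=\eta\,\frac{\xi'(t)}{S(t)}(1+o(1)).$$
This already gives the assertion on $\sigma_W^2$ and $\sigma_{PL}^2$.

Put $k=(1-p)\xi'(q)/S(q)$ and $l=\{\eta(1-p)/f_0(q)\}^{1/2}$. Near $q$ we have $v=-u'S_0/f_0$. So the part of $\mathcal E(u)$ coming from $[q-h,q+h]$ equals
$$k\int_{q-h}^{q+h}(u^2+l^2u'^2)\,dt,\tag{14}$$
up to a factor that tends to one, uniformly in $u$, as $\eta\to0$ and then $h\to0$.

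The function
$$u(t)=-\frac{(e^{-|t-q|/l}-e^{-h/l})_+}{1-e^{-h/l}}$$
is admissible and has $\Delta(u)=1$. For it, (14) equals $2kl(1+o(1))$. Hence $\limsup\mathcal J/(2kl)\le1$.

Conversely, suppose $\Delta(u)=1$ and $\mathcal E(u)=O(l)$. The atom at $0$ forces $u(0)\to0$, so $u(q)\to-1$. Each of $(q-h,q)$ and $(q,q+h)$ contains a point where $u^2=O(l)$. Since $u^2+l^2u'^2\ge l\,|(u^2)'|$, the quantity (14) is at least $2kl(1-o(1))$.

Therefore $\mathcal J\sim2kl$, and (8) gives the result. ∎

**Proof of Theorem 4.3.** Fubini's theorem gives
$$\mathcal E(u)=\int j_u\,d\xi,\qquad j_u(s)=\frac1{S(s)}\Big\{S_0(s)u(s)^2+\frac1{\overline G(s)}\int_s^\infty v^2\overline G\,dF_0\Big\}.\tag{15}$$
Every $\xi$ with an atom at $0$ and compact support in $\{S\overline G>0\}$ comes from some $L$ with $L(0)>0$. For every admissible $u$ with $\Delta(u)\ne0$ and every $L$,
$$\mathcal J\le\sup_sj_u(s)/\Delta(u)^2 .\tag{16}$$

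(i) Let $u^\circ=-A$, which corresponds to $v^\circ=\mathbf 1_{(0,q]}/(\overline GS_0)$. Then $j_{u^\circ}(0)=\Delta(u^\circ)=A(q)$, and (9) says that $j_{u^\circ}(s)>A(q)$. For admissible $h$,
$$j_{u^\circ+h}(0)=A(q)+2\Delta(h)+j_h(0).$$
By homogeneity, $1/\mathcal J=\sup_u\{2\Delta(u)-\mathcal E(u)\}$. Without truncation we therefore have $1/\mathcal J=A(q)$. If (9) fails for all $s$, then (16) shows that no $L$ does better.

Suppose instead that $j_{u^\circ}(s)=A(q)+\omega$ with $\omega>0$. Then $S_0$ and $\overline G$ are bounded below on $[0,s\vee q]$. So $\Delta(h)$ and the cross term in the quadratic form $j_{u^\circ+h}(s)$ are both $O(j_h(0)^{1/2})$. For $\xi=(1-\alpha)\epsilon_0+\alpha\epsilon_s$ and $u=u^\circ+h$, it follows that
$$2\Delta(u)-\mathcal E(u)\le A(q)-\alpha\omega-(1-\alpha)j_h(0)+c\,\alpha\,j_h(0)^{1/2}\le A(q)-\alpha\omega+O(\alpha^2),$$
with constants that do not depend on $h$. For small $\alpha>0$ we get $1/\mathcal J<A(q)$.

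(ii) Take $\xi=(1-\alpha)\epsilon_0+\alpha\epsilon_q$ and put $\varrho=S(q)/(1-p)$. If $\Delta(u)=1$, then
$$\int u^2d\nu=(1-\alpha)u(0)^2+\frac\alpha\varrho\,u(q)^2\ge\Big(\frac1{1-\alpha}+\frac\varrho\alpha\Big)^{-1}.$$
For $\alpha=\sqrt\varrho/(1+\sqrt\varrho)$, the right side is $(1+\sqrt\varrho)^{-2}$. The second term of $\mathcal E(u)$ is at least $1/A_w>0$. Hence $1/\mathcal J<(1+\sqrt\varrho)^2$. Since $\sigma^2/\sigma_c^2=(1-p)/(p\mathcal J)$, this is (ii).

(iii) When $F_0=F$, (15) and Lemma 8.1 give $j_u(s)\le S(s)^{-1}\int_s^\infty a^2\,dF$.

If $p\le1/2$, take $a=g$. Then $a^2$ is nonincreasing, so $j_u\le p(1-p)$, while $\Delta(u)=p$. By (16), $\sigma_*^2\ge\sigma_c^2$.

If $p>1/2$, take $a=\operatorname{sign}(g)$. Then $j_u\le1$ and $\Delta(u)=2p$, and (16) gives the lower bound in (10). The upper bound is (ii) with $S(q)=1-p$.

Without censoring, let $T=0$ with probability $(1-p)/p$, and $T=q$ otherwise. Then $w=|g|/\{2p(1-p)\}$ on $(0,\infty)$, so $\sigma_W^2=4p(1-p)\sigma_c^2$. By Proposition 4.1, the lower bound is attained.

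Finally, let $\overline G=S^\gamma$ and $u(t)=1/2-\Lambda_0(t\wedge q)/\Lambda_0(q)$. Then $\Delta(u)=1$ and $j_u\le1/4+\Lambda_0(q)^{-2}/(1+\gamma)$. By (16), the upper bound is approached as $\gamma\to\infty$. ∎

**Proof of Theorem 4.4.** Use $\Lambda_0$ as the time scale, so that $q$ becomes $\tau=-\log(1-p)$. Then $v=-u'$, and
$$j_u(s)=u(s)^2+\int_s^\infty v(t)^2e^{-\kappa(t-s)}dt,\qquad\mathcal E(u)=\int u^2d\xi+\int v^2\mathsf r\,dt,$$
where $\mathsf r(t)=\int_{[0,t)}e^{-\kappa(t-s)}\xi(ds)$.

With $y=e^{\kappa(s\wedge\tau)}$, condition (9) reads
$$(y-1)\{(y-1)/\kappa+e^{\kappa\tau}-1-y\}>0 .$$
This holds for some $y\in[1,e^{\kappa\tau}]$ exactly when $e^{\kappa\tau}>2$, which proves the first assertion.

Assume now that $e^{\kappa\tau}>2$. The right side of (11) is continuous and strictly increasing in $z_0$, from $\log2$ to $\infty$. So $z_0$ exists and is unique. Write $H_0=H(z_0)$, $D_0=D(z_0)$ and $D_1=D(z_1)$. Note that $H(z_1)=H_1$ and $-1\le z_1\le0$.

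*Construction of $u$.* Let $u$ solve $u'=-D(u)$ with $u(0)=z_0$, until it reaches $z_1$ at a time $t_1$. Since $(\varphi-\log D)'=\kappa/D$, equation (11) gives
$$e^{\kappa(\tau-t_1)}=2H_1/D_1\ge1 .$$
Continue with $v(t)=D_1e^{\kappa(t-t_1)}$ on $[t_1,\tau]$, and with $v=0$ after $\tau$. Then
$$u(\tau)=\frac{\gamma z_1-H_1}\kappa,\qquad\Delta(u)=z_0+\frac{H_1-\gamma z_1}\kappa .$$

We claim that
$$j_u=1\text{ on }[0,t_1],\qquad j_u\le1\text{ everywhere}.\tag{17}$$
The integral term $E=j_u-u^2$ satisfies $E'=\kappa E-v^2$, and $E(t_1)=D_1(H_1+z_1)/\kappa=1-z_1^2$. On $[0,t_1]$, the function $1-u^2$ satisfies the same differential equation, because $D(z)\{D(z)+2z\}=\kappa(1-z^2)$. So $j_u=1$ there.

On $[t_1,\tau]$, $j_u$ is a quadratic in $y=e^{\kappa(s-t_1)}$. Its leading coefficient is $D_1^2(\kappa^{-2}-\kappa^{-1})<0$, and its derivative at $y=1$ is zero. After $\tau$ it is constant. This proves (17).

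*Construction of the entry law.* Up to normalization, let
$$\xi(dt)=\epsilon_0(dt)+\gamma H_0D_0\,\frac{D(u(t))}{H(u(t))^3}\,\mathbf 1_{(0,t_1)}(t)\,dt+H_0(1-D_0)_+\,\epsilon_\tau(dt).\tag{18}$$
If $D_0<1$, then $z_1=-1$ and $t_1=\tau$. So in every case $\xi$ is carried by $[0,t_1]$.

Along $(0,t_1)$, write $H$ and $D$ for $H(u(t))$ and $D(u(t))$. Their time derivatives are $\gamma uD/H$ and $D(1+\gamma u/H)$. Hence $H_0D_0/(HD)$ solves $\mathsf r'=\xi'-\kappa\mathsf r$ with initial value $1$, and so equals $\mathsf r$.

It follows that $v\mathsf r=H_0D_0/H$ and $(v\mathsf r)'=-u\xi'$ on $(0,t_1)$. On $(t_1,\tau)$, $v\mathsf r$ is constant. Therefore
$$v(t)\mathsf r(t)+\int_{[0,t]}u\,d\xi=H_0\quad(0<t<\tau),$$
$$\int u\,d\xi=H_0\Big(1-\frac{D_0}{H_1}\Big)-H_0(1-D_0)_+=0 .$$

For any admissible $\widetilde u$, Fubini's theorem now gives
$$\int u\widetilde u\,d\xi+\int v\widetilde v\,\mathsf r\,dt=H_0\,\Delta(\widetilde u).$$
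By the Cauchy–Schwarz inequality, $u$ minimizes $\mathcal E/\Delta^2$ for this $\xi$. After normalizing $\xi$, (15) and (17) give $\mathcal J=\Delta(u)^{-2}$. By (16) and (17), no entry law gives a larger value. ∎

## 7. Conclusion

When truncation and censoring are independent of the lifetime and the covariate, and A1–A3 hold, their cost for estimating a conditional quantile is the constant (8). Attaining it generally requires the covariates of the censored subjects, and the gain over the existing methods is unbounded. At a fixed number of observed subjects, truncation can offset censoring and can even improve on complete data.

These comparisons do not charge for the subjects lost to truncation. The estimator is tuned to the Hölder class, and the best entry law depends on the target quantile. Adaptive choices of both are not treated here.

## 8. Appendix

**Lemma 8.1.** *Let $u$ be admissible and $a=u+v$. For $0\le s<c\le\infty$,*
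$$u(s)S_0(s)=\int_s^\infty a\,dF_0,\qquad\int ga\,dF_0=(1-p)\Delta(u),$$
$$\int_s^ca^2dF_0+u(c)^2S_0(c)=u(s)^2S_0(s)+\int_s^cv^2dF_0 .$$
*Consequently,*
$$\mathcal E(u)=\int a^2w\,dF_0+\int u^2S_0\,d\pi_C.\tag{19}$$
*Every bounded $a$ that is constant on some $[c,\infty)$ with $S_0(c)>0$ arises in this way.*

*Proof.* We have $d(uS_0)=-a\,dF_0$ and $d(u^2S_0)=(v^2-a^2)\,dF_0$. These give the first and third identities. The second follows from the first, taken at $s=0$ and $s=q$. Integrating the third against $\pi$ gives (19).

For the last assertion, define $u$ by the first identity, constant on $[c,\infty)$, and put $v=a-u$. ∎

**Lemma 8.2.** *Let $q<b<b^*$. The functional $V$ has a minimizer $u^*$ of bounded variation that satisfies (5), and*
$$V(u)-V(u^*)=m_x\big((\psi_{q,u}-\psi_{q,u^*})^2\big),\tag{20}$$
*where $m_x$ is computed with $F_0$. The infimum $\mathcal J_b$ is attained, and $V(u^*)=(1-p)^2/\mathcal J_b$. Finally,*
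$$\mathcal J_b\le\mathcal J\le\mathcal J_b+\nu[b,\infty),$$
*and $\nu[b,\infty)\to0$ as $b\uparrow b^*$.*

*Proof.* On $L^2([0,b),\pi_C)$, $V$ is a continuous, coercive and strictly convex quadratic functional. So it has a unique minimizer. The normal equation is (5), which we use to define $u^*$ everywhere. Since $U^*$ is bounded, so is $a^*$, and hence $u^*$ has bounded variation. Identity (20) is Pythagoras' theorem.

In computing $\mathcal J_b$ we may take $v=0$ on $[b,\infty)$, so that $a$ is a function of $y\wedge b$. Apply the third identity of Lemma 8.1 with $c\wedge b$ in place of $c$, and integrate against $\pi$ over $\{s<b\}$. This gives
$$\mathcal E_b(u)=\int a^2w\,dF_0^b+\int_{[0,b)}u^2S_0\,d\pi_C .$$
Since $g=wa^*+U^*$, Fubini's theorem gives
$$(1-p)\Delta(u)=\int ga\,dF_0^b=\int aa^*w\,dF_0^b+\int_{[0,b)}uu^*S_0\,d\pi_C .$$
Hence $(1-p)^2\Delta(u)^2\le\mathcal E_b(u)V(u^*)$. By (5), equality holds for $a=a^*$. This proves the formula for $V(u^*)$ and shows that $\mathcal J_b$ is attained.

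Clearly $\mathcal J_b\le\mathcal J$. Let $u$ attain $\mathcal J_b$, with $v=0$ on $[b,\infty)$, and let $\Pi$ be the projection onto $[u(q),u(0)]$. The function $\widetilde u=\Pi(u)-\Pi(0)$ is admissible, with $\Delta(\widetilde u)=1$, $|\widetilde u|\le\min(|u|,1)$ and $|\widetilde v|\le|v|$. Therefore $\mathcal E(\widetilde u)\le\mathcal J_b+\nu[b,\infty)$.

If $\nu[b^*,\infty)$ were positive, then, because $s<c$ under $\pi$, some rational $t>b^*$ would have $w(t)S_0(t)>0$. This contradicts the definition of $b^*$. ∎

Write $\|f\|_{BV}$ for the sum of the supremum norm and the total variation of $f$. For a finite signed measure $m$ on an interval, integration by parts gives
$$\Big|\int f\,dm\Big|\le2\|f\|_{BV}\sup_I|m(I)|,\tag{21}$$
where $I$ ranges over subintervals. Note that $w$ and $1/w$ have bounded variation on $(0,b]$.

**Lemma 8.3.** *Let $q<b<b^*$ and $P_n\in\mathcal P_n$, and let $w_n,\pi_{n,C}$ correspond to $\pi_n$. On either half of the sample, the estimates of Section 3 are defined with probability tending to one, and*
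$$\sup_{(0,b]}|\widehat w-w_n|+\sup_{I\subset[0,b)}|\widehat\pi_C(I)-\pi_{n,C}(I)|=O_{\mathbf P}(n^{-1/2}).$$
*Moreover $\|\widehat u\|_{BV}$ is bounded by a constant with probability tending to one, and $V(\widehat u)\to V(u^*)$ in probability.*

*Proof.* Let $S_n$ be the marginal survival function under $P_n$. The function $R/n'$ is a difference of two empirical d.f.'s. It is therefore uniformly within $O_{\mathbf P}(n^{-1/2})$ of its mean $w_nS_n$, which is bounded below on $(0,b]$.

As long as $R$ has stayed positive, the product-limit estimator satisfies (Andersen et al., 1993, Section IV.3)
$$\frac{\widehat S(t)}{S_n(t)}-1=-\int_0^t\frac{\widehat S(s-)}{S_n(s)R(s)}\,d\mathcal M(s).$$
Here $\mathcal M$ is the martingale of the uncensored events, with predictable variation $\int R\,d(-\log S_n)$. After restricting the integrand to $\{R\ge cn\}$ for a small $c>0$, the integral has variance $O(1/n)$. Doob's inequality gives $\sup_{[0,b]}|\widehat S-S_n|=O_{\mathbf P}(n^{-1/2})$.

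The bound for $\widehat w$ follows. So does the bound for $\widehat\pi_C$, by (21), because the censored times have sub-distribution $S_n\,d\pi_{n,C}$.

In $\widehat F_0^b$, we may replace $\widehat w$ by $w_n$ at a relative cost $o_{\mathbf P}(1)$. Divide the unnormalized masses by $n'\int K_n\,d\mathbb P^X$. By (1), the mean mass of any fixed interval converges to its $F_0^b$-mass. Its variance is at most a constant times
$$\frac{\int K_n^2\,d\mu}{n(\int K_n\,d\mu)^2}\le\frac{r_n^2}{\zeta^2}\to0 .$$
By monotonicity and the continuity of $F_0$, $\widehat F_0^b$ converges to $F_0^b$ in probability, uniformly over intervals. In particular, $\widehat q\to q$ and $\widehat F_0^b\{b\}\to S_0(b)>0$.

Since $\widehat V(\widehat u)\le\widehat V(0)\le1/\inf\widehat w$, the integral $\int_{[0,b)}\widehat u^2\,d\widehat\pi_C$ is bounded with probability tending to one. So are the plug-in versions of $U$ and $a^*$. The plug-in version of (5) then bounds $\|\widehat u\|_{BV}$.

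By (21) and the convergences above, $\widehat V-V\to0$ in probability, uniformly on bounded sets for $\|\cdot\|_{BV}$. Hence
$$V(u^*)\le V(\widehat u)\le\widehat V(\widehat u)+o_{\mathbf P}(1)\le\widehat V(u^*)+o_{\mathbf P}(1)\le V(u^*)+o_{\mathbf P}(1).\qquad∎$$
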